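# CLASSIFICATION OF RANDOM GAUSSIAN FIELDS FROM A SINGLE LABELLED OBSERVATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each site of a compact convex domain in $R^d$, $d\ge2$, shows the value of one of several independent stationary Gaussian fields, selected by the class of the site. The fields are $p$-variate, with factorized covariance and spectral densities comparable to $(1+|\omega|)^{-d-2\nu}$, $\nu>0$. We prove that their unordered values almost surely determine them up to one global permutation, even if they are identically distributed and nowhere differentiable. For two classes, no nugget effect, and $N$ independent uniform sites with independent labels, the optimal error probability has exact order $N^{-p\nu/d}$, whether one label or all $N$ labels are known. On an interval this fails: for scalar fields with a common exponential covariance and equal priors, $m$ labels give order $m^{-1/2}$, however many unlabelled observations are added.

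## 1. INTRODUCTION

In discriminant analysis, spatial correlation is usually counted as a loss, because dependent observations estimate the class means less accurately. In the model of Šaltytė and Dučinskas [1], however, two observations are correlated only if they belong to the same class. The correlation therefore carries information about the classes. We ask whether this information can replace the labels of the training sample.

We consider correlation functions $\rho(s)=\int e^{i\omega\cdot s}\varphi(\omega)\,d\omega$ on $R^d$ such that

$$M^{-1}(1+|\omega|)^{-d-2\nu}\le\varphi(\omega)\le M(1+|\omega|)^{-d-2\nu} \tag{1.1}$$

for some $\nu>0$ and $M\ge1$. All *Matérn* functions satisfy (1.1). So do the *exponential* function, isotropic or not, and the *spherical* function in the plane, both with $\nu=1/2$ (Section 4). The Gaussian correlation function and the nugget effect are excluded by (1.1).

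To see the difficulty, take two scalar fields $Z_1,Z_2$ with the same law and equal priors. A dense unlabelled sample displays two surfaces. It reveals $Z_1+Z_2$ and $|W|$, where $W=Z_1-Z_2$. Changing the sign of $W$ on any component of $\{W\ne0\}$ gives another continuous pair of surfaces that fits the data exactly. Smooth surfaces can be followed through an intersection by their tangent planes, but for $\nu<1$ there are no tangent planes.

Under (1.1), on a compact convex domain of dimension $d\ge2$, we prove two results.

- For any number of classes, the unordered values determine the fields almost surely, up to one permutation (Theorem 3.1).
- For two classes and independent uniform sites, one label gives error probability of order $N^{-p\nu/d}$. No better order is possible when all labels and all parameters are known (Theorem 3.2).

Theorem 4.1 shows that the restriction $d\ge2$ cannot be dropped.

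The dimension enters as follows. A false change of sign must occur along a barrier that separates the domain, and such a barrier cuts many disjoint corridors. In each corridor it forces one of the two competing functions to have a mountain-pass value near zero. A Gaussian field is very unlikely to have nearly the same pass value in many corridors.

## 2. CLASSIFICATION PROBLEM

Let $D\subset R^d$ be a convex body, that is, a compact convex set with nonempty interior. Let $Z_1,\dots,Z_K$ be independent, continuous, stationary Gaussian fields on $R^d$ with values in $R^p$, and

$$EZ_j(s)=\mu_j,\qquad \operatorname{cov}(Z_j(s),Z_j(s'))=\rho_j(s-s')\Sigma .$$

Each $\rho_j$ satisfies (1.1) with the same $\nu$, and the eigenvalues of $\Sigma$ lie in $[M^{-1},M]$. The means are arbitrary and may coincide.

For classification we take $K=2$. Sites $s_0,\dots,s_N\in D$ have labels $Y_0,\dots,Y_N\in\{1,2\}$, and the array of sites and labels is independent of the fields. We observe the sites and

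$$X_i=Z_{Y_i}(s_i),\qquad i=0,\dots,N,$$

and we must predict $Y_0$. This is the covariance structure of [1]. There the new observation is treated as independent of the training sample; here it comes from the same fields.

We assume that, conditionally on $(s_0,s_1)$, every ball $B\subset D$ of radius $t$ satisfies

$$\Pr(B\text{ contains no site of class }j)\le M\exp(-Nt^d/M),\qquad j=1,2. \tag{2.1}$$

In the *standard scheme*, all sites and labels are independent, the sites are uniform on $D$, and $\Pr(Y_i=j)=\pi_j>0$. This scheme satisfies (2.1) for large $M$. So does a regular lattice with independent labels whose probabilities vary with location but stay bounded away from zero.

**DEFINITION 2.1.** In the standard scheme with known parameters, $R_{N,m}$ is the smallest probability of misclassifying $Y_0$ by a rule based on all sites, all $X_i$, and the labels $Y_1,\dots,Y_m$.

Our *purpose* is to find the order of $R_{N,m}$ for every $1\le m\le N$.

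Error rates for labelled spatial samples are studied in [1], [2] and [3]. For independent observations, the efficiency of unlabelled samples was studied in [4]. It was shown in [5] that one label and infinitely many unlabelled observations give at most twice the Bayes error, provided the mixture is identifiable. In our setting identifiability is the first obstacle.

The unlabelled model appears in [6] as an overlapping mixture of Gaussian processes, fitted by a variational algorithm. The closest identifiability results concern mixtures of regressions. They use differentiable transversal components [7], non-parallelism conditions [8], or distinct mixing weights [9]. We need neither differentiability nor any difference between the classes in weight or in law. For comparison, the planar Gaussian free field, which formally corresponds to $\nu=0$, has excursions with independent random signs [10].

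Three devices below are borrowed. Cameron–Martin shifts are a standard tool in level-set percolation; see [11]. The use of $2p-1$ directions comes from real phase retrieval [12]. Perturbation by a finite-dimensional family, in Lemma 3.5, is the method of [13].

## 3. MAIN RESULTS

In this section $d\ge2$, balls are closed, $Q$ is a convex body, and $\|\cdot\|_B$ is the supremum norm on $B$. Unless stated otherwise, constants $c,C>0$ depend only on the domain, $p$, $\nu$ and $M$. In the deterministic Lemmas 3.3, 3.4 and 3.6 they do not depend on $M$.

Put $q=\lfloor\nu\rfloor$. Fix integers $a\ge\nu+d/2$ and $b$ with $\beta=1/b<\min(\nu,1)$. For an integer $A\ge2$ define

$$\delta=A^{-4b},\quad h=\delta^{a+1},\quad r=(h/A^2)^b,\quad \eta=r^6,\quad \tau=(\eta/A^2)^b=A^{-L}.$$

The integer $L$ depends only on $d$ and $\nu$, and

$$A\delta^\beta=A^{-3},\qquad Ar^\beta=h/A,\qquad A\tau^\beta=\eta/A. \tag{3.1}$$

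Put $\gamma=p\nu+p+1$, $k=4+2d+\lceil2L\gamma\rceil$ and $J=2k+1$.

Let $T$ be the set of $u\in\delta\mathbb Z^d$ with $B(u,\delta)\subset Q$. It has at most $C\delta^{-d}$ points. By convexity, for large $A$ every point of $Q$ is within $C\delta$ of $T$.

For distinct $u,v\in T$ fix a unit vector $\mathbf n\perp v-u$. The $j$th *corridor* from $u$ to $v$, $1\le j\le J$, is the graph with vertices

$$u+t(v-u)+\frac{(2j-1+t')\delta}{2J}\,\mathbf n\ \in Q,\qquad t,t'\in\tau\mathbb Z\cap[0,1].$$

Two vertices are neighbours if their coordinates $(t,t')$ differ by $\pm(\tau,0)$, $\pm(0,\tau)$ or $\pm(\tau,\tau)$. The *ends* of the corridor are $t=0,1$, and its *sides* are $t'=0,1$. A *crossing* is a connected vertex set meeting both sides. We use the Hex theorem [14]: if a vertex set contains no crossing, its complement contains a path joining the ends.

A vertex is *marked* if $t,t'\in r\mathbb Z$. The *pass values* of a real function $f$ in a corridor are the numbers

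$$\max_\Gamma\min_\Gamma f\qquad\text{and}\qquad\min_\Gamma\max_\Gamma f,$$

where the outer extremum is over paths $\Gamma$ joining two given marked vertices. A corridor has at most $Cr^{-4}$ pass values.

A *large ball* is a ball in $Q$ whose radius is half the inradius of $Q$. Finally, fix a set $\mathcal E$ of $2p-1$ unit vectors in $R^p$, any $p$ of which are linearly independent.

**DEFINITION 3.1.** A function $F:Q\to R^p$ is *$A$-tame* if $F=P+R$, where $P$ is a polynomial of degree at most $q$, $\|R\|_Q\le A$, and $|R(u)-R(v)|\le A|u-v|^\beta$. It is *$A$-regular* if it is $A$-tame and every $f=\pm e\cdot F$, $e\in\mathcal E$, has the following properties.

**(R1)** The oscillation of $f$ on every large ball is at least $1/A$.

**(R2)** In every corridor and for every real $t$, the oscillation of $f$ is at least $h$ on each component of $\{f\ge t\}$ that is a crossing.

**(R3)** For distinct $u,v\in T$, no closed interval of length $6\eta$ contains pass values of $f$ from $k+1$ different corridors between $u$ and $v$.

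Both notions are unchanged when a constant vector is added to $F$.

Write $\|\cdot\|_H$ for the Cameron–Martin norm of a Gaussian field [15].

**Lemma 3.1.** *Let $G$ be a continuous real Gaussian field on $Q$, and let $\psi_1,\dots,\psi_n$ be nonzero elements of its Cameron–Martin space. Let $E_1,\dots,E_n\subset C(Q)$ be Borel sets such that*

1. *$E_i+t\psi_j=E_i$ for all $i<j$ and all real $t$;*
2. *for every $f$, the set $\{t:f+t\psi_j\in E_j\}$ has Lebesgue measure at most $\alpha_j$.*

*Then $\Pr(G\in E_1\cap\dots\cap E_n)\le\prod_j\alpha_j\|\psi_j\|_H$.*

*Proof.* Write $G=G^\circ+\xi\psi_n$, where $\xi\sim N(0,\|\psi_n\|_H^{-2})$ is independent of $G^\circ$. The first $n-1$ events depend only on $G^\circ$. The density of $\xi$ is at most $\|\psi_n\|_H$, so the last event has conditional probability at most $\alpha_n\|\psi_n\|_H$. Induction completes the proof. ∎

For $x\in R^d$ and $0<\ell\le1$ define

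$$(S_{x,\ell}F)(u)=\ell^{-\nu}F(x+\ell(u-x)).$$

The next lemma applies to $Z_j$ and to $Z_j-Z_{j'}$, $j\ne j'$, with $2M^2$ in place of $M$.

**Lemma 3.2.** *Let $F$ be a continuous stationary Gaussian field with values in $R^p$. Suppose that the spectral density of $e\cdot F$ satisfies (1.1) for every unit vector $e$. Then, uniformly in $x$, $\ell$ and the mean of $F$,*

$$\Pr(S_{x,\ell}F\text{ is not $A$-regular on }Q)\le CA^{-2L\gamma}.$$

*Proof.* We may assume that $A$ is large. Let $G=e\cdot S_{x,\ell}F$. Its spectral density $\varphi_\ell$ is comparable to $(\ell+|\omega|)^{-d-2\nu}$. It therefore lies between $c(1+|\omega|)^{-d-2\nu}$ and $C|\omega|^{-d-2\nu}$.

For a smooth compactly supported $\psi$, the squared Cameron–Martin norm of its restriction to $Q$ is at most $C\int|\widehat\psi|^2/\varphi_\ell$. Multiplying by a fixed cutoff equal to one on $Q$, we obtain for every smooth $\psi$

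$$\|\psi\|_H\le C\|\psi\|_{C^a(R^d)}. \tag{3.2}$$

*Tameness.* Split $G-EG$ into its parts with frequencies $|\omega|\le1$ and $|\omega|>1$. The first part is smooth. Its derivatives of order $q+1$ have uniformly bounded variances, since $q+1>\nu$. Subtract from $G-EG$ the Taylor polynomial of degree $q$ of this part at a point of $Q$. For a fixed $\beta'\in(\beta,\min(\nu,1))$, the Gaussian remainder satisfies

$$ER(u)^2\le C,\qquad E(R(u)-R(v))^2\le C|u-v|^{2\beta'}$$

on a cube containing $Q$. By Kolmogorov's continuity theorem, every moment of its $C^\beta$ norm is uniformly bounded. Applying this to each coordinate shows that tameness fails with probability $O(A^{-k})$.

*(R1).* There is a finite family of balls such that each large ball contains one of them. In a ball of this family fix distinct points $u_0,\dots,u_k$. Choose smooth $\psi_j$ with $\psi_j(u_i)=1$ for $i=j$ and $0$ otherwise. Lemma 3.1, with $E_j=\{|f(u_j)-f(u_0)|<1/A\}$ for $1\le j\le k$, bounds the failure probability by $CA^{-k}$.

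*(R2).* Suppose that a crossing component $\Gamma$ of $\{f\ge t\}$ has oscillation less than $h$. Let $w$ minimize $f$ on $\Gamma$. Then $\Gamma$ is the component of $w$ in $\{f\ge f(w)\}$. For one choice of sign, the height $y(u)=\pm(u-w)\cdot\mathbf n$ reaches $\delta/(4J)$ on $\Gamma$.

Fix the corridor, $w$ and this sign. Fix an integer $n$ and put $\Delta=\delta/(4Jn)$. Let $\Gamma_j(f)$ be the component of $w$ in the vertex set $\{f\ge f(w),\ y\le j\Delta\}$. Define

$$E_j=\{f:\ \Gamma_j(f)\text{ meets }\{y\ge(j-\tfrac12)\Delta\},\ \text{and }f<f(w)+h\text{ on }\Gamma_j(f)\}.$$

For large $A$, neighbours differ in height by less than $\Delta/2$. Initial parts of a path in $\Gamma$ then show that our $f$ belongs to $E_1\cap\dots\cap E_n$.

Let $\chi\ge0$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/2,\infty)$. Put $\psi_j=\chi(y/\Delta-j+1)$. This function vanishes where $y\le(j-1)\Delta$, so it affects neither $f(w)$ nor $E_i$ for $i<j$.

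If $f\in E_j$ and $t\ge h$, then $\Gamma_j(f+t\psi_j)\supset\Gamma_j(f)$. The latter set contains a vertex where $f+t\psi_j\ge f(w)+h$, so $f+t\psi_j\notin E_j$. Thus every set $\{t:f+t\psi_j\in E_j\}$ has diameter at most $h$. Lemma 3.1 and (3.2) give

$$\Pr(G\in E_1\cap\dots\cap E_n)\le C_n(h\delta^{-a})^n=C_n\delta^n.$$

There are at most $C\delta^{-2d}\tau^{-2}$ choices of the corridor, vertex and sign. A sufficiently large fixed $n$ makes the total $O(A^{-k})$.

*(R3).* Fix $u,v$ and $k+1$ of their corridors. In each, fix a pair of marked vertices and one of the two types of pass value. Call the resulting functionals $V_0,\dots,V_k$.

For $1\le j\le k$ choose a smooth function $\psi_j$ of the height, equal to one on the corridor of $V_j$ and to zero on the other corridors. The gaps have width $\delta/(2J)$, so we can arrange $\|\psi_j\|_H\le C\delta^{-a}$. Adding $t\psi_j$ increases $V_j$ by $t$ and leaves the other $V_i$ unchanged. By Lemma 3.1,

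$$\Pr(|V_j-V_0|\le6\eta\text{ for all }j)\le C(\eta\delta^{-a})^k\le Cr^{5k}.$$

There are at most $C\delta^{-2d}r^{-4(k+1)}$ choices. The total is at most $Cr^{k-4-2d}\le CA^{-2L\gamma}$. ∎

**Lemma 3.3.** *There is $\kappa=\kappa(Q,p,q)>0$ with the following property. Let $F_1,F_2:Q\to R^p$ be uniformly within $\epsilon$ of polynomials of degree at most $q$. Suppose that every ball of radius $\kappa$ in $Q$ contains a point where $\min(|F_1|,|F_2|)\le\epsilon$. Then $\min(\|F_1\|_Q,\|F_2\|_Q)\le C\epsilon$.*

*Proof.* If $P_1,P_2$ are such polynomials of unit norm, then $|P_1|^2|P_2|^2$ is a nonzero polynomial. It is therefore positive at an interior point of $Q$. The set of these pairs is compact. Hence there is $\kappa>0$ such that, for all polynomials $P_1,P_2$ of degree at most $q$, both inequalities $|P_i|\ge\kappa\|P_i\|_Q$ hold on some ball of radius $\kappa$ in $Q$.

Apply this to the approximating polynomials. The hypothesis gives $\kappa\|P_i\|_Q\le2\epsilon$ for one $i$. ∎

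The next lemma is the main step. It shows that regular functions which agree up to a sign at each point agree up to a single sign. Put

$$\operatorname{dist}(F,G)=\min(\|F-G\|_Q,\|F+G\|_Q).$$

**Lemma 3.4.** *There is $C_0$ such that the following holds for all sufficiently large $A$. Let $F,G$ be $A$-regular, with $\min(|F-G|,|F+G|)\le\eta$ at every point of $Q$. Then:*

1. *$\operatorname{dist}(F,G)\le C_0A$;*
2. *if $\|F\|_B\le C_0A$ for some large ball $B$, then $\operatorname{dist}(F,G)\le3A^{-2}$;*
3. *$\operatorname{dist}(F,G)<\|F\|_B$ for every large ball $B$.*

*Proof.* Part 1 is Lemma 3.3 for $F-G$ and $F+G$, with $\epsilon=2A$. Part 3 follows from parts 1 and 2, because (R1) gives $\|F\|_B\ge1/(2A)$.

Assume the hypothesis of part 2. The polynomial part of $F$ is bounded by $CA$ on $B$. By equivalence of norms, it and its gradient are bounded by $CA$ on $Q$. Since $|G|\le|F|+\eta$, the same holds for the polynomial part of $G$. Thus $F$ and $G$ have $\beta$-Hölder constants at most $CA$. By (3.1), for large $A$ each of them varies

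- by at most $CA^{-3}$ over distance $C\delta$;
- by less than $h$ over an $r\times r$ cell in the coordinates of a corridor;
- by less than $\eta$ between neighbours.

Let $T'=\{u\in T:|F(u)|\ge A^{-2}\}$. For $u\in T'$ let $\sigma(u)$ be the sign for which $|F(u)-\sigma(u)G(u)|\le\eta$. We claim that $\sigma$ is constant on $T'$.

Suppose that $\sigma(u)\ne\sigma(v)$. For a suitable $c>0$ and any vector $\xi$, at most $p-1$ elements of $\mathcal E$ satisfy $|e\cdot\xi|<c|\xi|$. So we can choose $e\in\mathcal E$ such that $f=e\cdot F$ has modulus at least $cA^{-2}$ at both $u$ and $v$. Put $g=e\cdot G$. Then $\big||f|-|g|\big|\le\eta$ on $Q$, and $fg$ has opposite signs at $u$ and $v$.

Fix a corridor from $u$ to $v$, and let $U$ be its set of vertices with $|f|\ge2\eta$. On $U$ we have $|g|\ge\eta$. Hence $f$ and $g$ both have constant sign on each component of $U$.

Every crossing component of $U$ contains a marked vertex. Indeed, by (R2) it contains a vertex with $|f|\ge2\eta+h$. It then contains a whole $r\times r$ cell with marked corners.

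Each end of the corridor lies in $U$, and therefore in a crossing component. On the two ends $fg$ has the signs $\sigma(u)$ and $\sigma(v)$. The union of the non-crossing components of $U$ contains no crossing. By the Hex theorem, some path joins the ends and avoids this union.

List in order the vertices of this path that belong to $U$. At two consecutive members of the list, $fg$ has opposite signs. They lie in different crossing components $\Gamma_1,\Gamma_2$. At the vertices of the path between them, $|f|<2\eta$ and $|g|<3\eta$. Choose marked vertices $w_i\in\Gamma_i$.

Since the sign of $fg$ changes, one of $f,g$ has the *same* sign on $\Gamma_1$ and $\Gamma_2$. Multiply that function by this sign and call the result $\phi$. We have found a path from $w_1$ to $w_2$ on which $\phi\ge-3\eta$. No such path has $\phi\ge3\eta$ throughout, since it would lie in $U$ and join $\Gamma_1$ to $\Gamma_2$. Therefore $\phi$, and hence $f$ or $g$, has a pass value in $[-3\eta,3\eta]$.

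This holds in each of the $2k+1$ corridors. The same function occurs in at least $k+1$ of them, contrary to (R3). The claim is proved.

Let $\sigma$ be the common sign, chosen arbitrarily if $T'$ is empty. Then $|F-\sigma G|\le2A^{-2}+\eta$ on $T$. Consequently

$$\|F-\sigma G\|_Q\le2A^{-2}+\eta+CA^{-3}\le3A^{-2}.\qquad ∎$$

**Corollary 3.1.** *Let $W$ be a continuous real stationary Gaussian field on $R^d$, $d\ge2$, whose spectral density satisfies (1.1). There is a set of functions on $Q$, containing $W|_Q$ almost surely, in which $|f|=|g|$ implies $f=g$ or $f=-g$.*

*Proof.* Take the functions that are $A$-regular for all large $A$. This set has probability one by Lemma 3.2 and the Borel–Cantelli lemma. Let $A\to\infty$ in part 2 of Lemma 3.4. ∎

With more than two classes, several pairs of fields can meet at the same point. The next lemma allows us to avoid such points.

**Lemma 3.5.** *Fix a two-dimensional plane in $R^d$ and two different two-element sets of classes $\{i,i'\}$, $\{j,j'\}$. Almost surely, the subset of the plane where $Z_i=Z_{i'}$ and $Z_j=Z_{j'}$ contains no continuum with more than one point.*

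*Proof.* Let $F$ be the $R^2$-valued field formed by the first coordinates of the two differences. It is locally $\beta$-Hölder. The two differences are linearly independent combinations of independent fields. By (3.2) and the Cameron–Martin theorem, adding a smooth $R^2$-valued function to $F$ gives an equivalent law on each compact set.

Use coordinates $(t,y)$ in the plane. After interchanging them if necessary, a nontrivial continuum contains a subcontinuum that joins the bottom and top of a rational rectangle and stays inside it. Fix such a rectangle. Let $E$ be the set of continuous maps from it to $R^2$ whose zero set contains a continuum joining bottom and top. This set is closed. It suffices to prove $\Pr(F\in E)=0$.

Suppose otherwise. Then $\Pr(F-P\in E)>0$ for every $R^2$-valued polynomial $P(y)$ of degree at most $b$. By Fubini's theorem, we can fix a $\beta$-Hölder realization $F$ and a bounded set $\mathcal P$ of these polynomials, of positive Lebesgue measure, such that $F-P\in E$ for all $P\in\mathcal P$.

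Draw $P_1,\dots,P_n$ independently and uniformly from $\mathcal P$. Almost surely, the two coordinates of $P_i-P_j$ have no common root when $i\ne j$. The corresponding continua $\Gamma_i\subset\{F=P_i\}$ are then disjoint.

Let $t_i(y)$ be the abscissa of the leftmost point of $\Gamma_i$ at height $y$. If $t_i<t_j$ at the bottom, then $t_i<t_j$ at every height. Otherwise $\Gamma_j$, together with a horizontal segment to the left side, would be a continuum disjoint from $\Gamma_i$. The two continua would join interlacing pairs of boundary points, which is impossible.

Fix $b+1$ distinct heights. The sums of $t_i$ over these heights lie in a bounded interval. By the ordering, some pair $i\ne j$ has $|t_i-t_j|\le C/n$ at all of them. By Hölder continuity, $|P_i-P_j|\le Cn^{-\beta}$ at all these heights. Here $C$ may depend on the fixed realization, rectangle and $\mathcal P$.

These values are linear coordinates on a space of dimension $2(b+1)$. The probability that such a pair exists is therefore at most

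$$Cn^2n^{-2\beta(b+1)}=Cn^{-2\beta}.$$

We have shown that it equals one, a contradiction for large $n$. ∎

**Theorem 3.1.** *Let $d\ge2$, $K\ge2$, $p\ge1$ and $\nu>0$. There is a set $\mathcal G\subset C(D,R^p)^K$ that has probability one under every law of $(Z_1,\dots,Z_K)$ in Section 2 with this $\nu$, and has the following property. If $z,z'\in\mathcal G$ and*

$$\{z_1(u),\dots,z_K(u)\}=\{z'_1(u),\dots,z'_K(u)\}\quad\text{for all }u\in D,$$

*then there is one permutation $\vartheta$ such that $z_j=z'_{\vartheta(j)}$ on $D$ for all $j$.*

*Proof.* Let $D^*(z)$ be the set of points at which at least two different pairs among $z_1,\dots,z_K$ coincide. Call a plane rational if it contains three non-collinear rational points. Let $\mathcal G$ consist of those $z$ for which:

- on every ball $Q\subset D$ with rational centre and radius, each $z_j-z_{j'}$, $j\ne j'$, is $A$-regular for all large $A$;
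- $D^*(z)$ meets every rational plane in a totally disconnected set.

We use two facts from [16, Chapters II and IV]. A finite union of compact totally disconnected subsets of the plane is totally disconnected. Removing such a set from a connected open subset of the plane leaves it connected. The first fact, Lemmas 3.2 and 3.5, and the Borel–Cantelli lemma show that $\mathcal G$ has probability one.

Let $z,z'$ be as in the statement. Let $O$ be the open set of interior points where the $z_j$ are distinct. It is dense by (R1). For $u\in O$ there is a unique permutation $\vartheta_u$ with $z_j(u)=z'_{\vartheta_u(j)}(u)$. By continuity, the two lists of values agree with multiplicities everywhere.

Let $u\in\operatorname{int}D\setminus D^*(z)$. Choose a rational ball $Q\subset D$ with $u$ in its interior. Take it so small that any two of the $2K$ functions that differ at $u$ differ throughout $Q$. If $u\in O$, then $\vartheta$ is constant on $Q\cap O$.

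Otherwise exactly one pair $z_j,z_{j'}$ and one pair $z'_i,z'_{i'}$ coincide at $u$. On $Q\cap O$, the permutation is constant on the other indices and maps $\{j,j'\}$ to $\{i,i'\}$. Thus $z_j-z_{j'}=\pm(z'_i-z'_{i'})$ at each point of $Q$. Part 2 of Lemma 3.4, with $A\to\infty$, shows that one sign serves on all of $Q$. Again $\vartheta$ is constant on $Q\cap O$.

Hence $\vartheta$ extends to a locally constant function on $\operatorname{int}D\setminus D^*(z)$. By the second topological fact, it is constant on the intersection of this set with each rational plane. Any two balls in $O$ meet a common rational plane, so $\vartheta$ is constant on $O$. Continuity completes the proof. ∎

**Corollary 3.2.** *Let $d\ge2$, let $\Sigma_0$ be a known nugget covariance, and let $\pi_j(s)>0$ be arbitrary mixing weights. The mixtures $\sum_j\pi_j(s)N(z_j(s),\Sigma_0)$, $s\in D$, determine $z\in\mathcal G$ up to one permutation.*

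Indeed, dividing the characteristic function of the mixture by that of $N(0,\Sigma_0)$ recovers the set $\{z_1(s),\dots,z_K(s)\}$.

We now take $K=2$ and $Q=D$, and construct the classification rule. An *explanation* of the data is a pair of continuous functions $z_1,z_2:D\to R^p$, together with labels $y_0,\dots,y_N$, such that

$$z_{y_i}(s_i)=X_i\quad(0\le i\le N),\qquad y_1=Y_1 .$$

The true fields and labels form an explanation. For $\ell\in\{1,\frac12,\frac14,\dots\}$ and $x\in D$ put

$$D_\ell(x)=x+\ell(D-x)\subset D,\qquad \lambda_\ell=\ell N^{1/d},\qquad A_\ell=\lfloor\lambda_\ell^{1/(2L)}\rfloor .$$

Fix a sufficiently large $A_0=A_0(D,p,\nu)$. The scale $\ell$ is *good* for an explanation if $A=A_\ell\ge A_0$ and, for both $x=s_0$ and $x=s_1$:

**(G1)** every ball of radius $\kappa\tau\ell$ in $D_\ell(x)$ contains sites with each of the two labels, where $\tau=A^{-L}$;

**(G2)** $S_{x,\ell}z_1$ and $S_{x,\ell}z_2$ are $A$-tame, and $S_{x,\ell}(z_1-z_2)$ is $A$-regular.

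The *resolution* of an explanation is the smallest $\ell$ such that all dyadic scales in $[\ell,1]$ are good. It is $\infty$ if the scale $1$ is not good. For given $N$ it takes finitely many values.

**DEFINITION 3.2.** The rule $\widehat Y_0$ equals $1$ if some explanation of minimal resolution has $y_0=1$, and equals $2$ otherwise.

The rule depends on the model only through $D$, $p$ and $\nu$. It is defined by finitely many projections of Borel sets, so it is universally measurable.

**Lemma 3.6.** *Let $(z,y)$ and $(z',y')$ be explanations of the same data, both with resolution at most a dyadic $\ell_0\le1$. Put $w=z_1-z_2$. If $y_0\ne y_0'$, then*

$$\min(|w(s_0)|,|w(s_1)|)\le CA_{\ell_0}\ell_0^\nu .$$

*Proof.* Put $w'=z_1'-z_2'$. Fix $x\in\{s_0,s_1\}$ and a dyadic $\ell\in[\ell_0,1]$. Take $A=A_\ell$, and denote rescaling by $S_{x,\ell}$ with a tilde.

Let $u\in D$ and $j\in\{1,2\}$. On $u+\tau(D-u)$, both $\tilde z_j-\tilde z'_1$ and $\tilde z_j-\tilde z'_2$ are within $CA\tau^\beta=C\eta/A$ of polynomials of degree at most $q$. By (G1), every ball of radius $\kappa\tau$ in this set contains a rescaled site with $y_i=j$. At that site one of the two differences vanishes. Lemma 3.3, after a dilation, shows that $\tilde z_j(u)$ is within $C\eta/A$ of $\tilde z'_1(u)$ or $\tilde z'_2(u)$.

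The same holds with $z$ and $z'$ interchanged. A bipartite graph on $2+2$ vertices with no isolated vertex has a perfect matching. So the two pairs of values can be matched within $C\eta/A$. If $A_0$ is large, then everywhere on $D$

$$|\tilde z_1+\tilde z_2-\tilde z_1'-\tilde z_2'|\le\eta,\qquad \min(|\tilde w-\tilde w'|,|\tilde w+\tilde w'|)\le\eta . \tag{3.3}$$

The set $D_{1/2}(x)$ contains a large ball. Lemma 3.4 therefore gives a sign $\sigma=\sigma(x,\ell)$ such that

$$\|w-\sigma w'\|_{D_\ell(x)}\le C_0A_\ell\ell^\nu,\qquad \|w-\sigma w'\|_{D_\ell(x)}<\|w\|_{D_{\ell/2}(x)}. \tag{3.4}$$

At $\ell=1$ we use, for both points $x$, the same sign minimizing $\|w-\sigma w'\|_D$.

If $\ell>\ell_0$ and $\sigma(x,\ell)\ne\sigma(x,\ell/2)$, the triangle inequality and (3.4) give

$$2\|w\|_{D_{\ell/2}(x)}<\|w\|_{D_{\ell/2}(x)}+\|w\|_{D_{\ell/4}(x)},$$

which is impossible. Thus one sign serves at all scales and at both points. By (3.3) and (3.4) at scale $\ell_0$, there is one permutation $\vartheta$ of $\{1,2\}$ such that

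$$|z_j(s_i)-z'_{\vartheta(j)}(s_i)|\le CA_{\ell_0}\ell_0^\nu,\qquad i=0,1,\quad j=1,2.$$

We have $y_1'=y_1$ and $y_0'\ne y_0$. So for one $i\in\{0,1\}$, $y_i'=\vartheta(j)$ with $j\ne y_i$. At this site $z'_{\vartheta(j)}(s_i)=X_i=z_{y_i}(s_i)$, and the last inequality bounds $|w(s_i)|$. ∎

**Theorem 3.2.** *Let $d\ge2$, $K=2$, $p\ge1$ and $\nu>0$, in the model of Section 2.*

*(a) Under (2.1), the rule $\widehat Y_0$, which uses one label, satisfies*

$$\Pr(\widehat Y_0\ne Y_0)\le CN^{-p\nu/d},$$

*where $C$ depends only on $D,p,\nu,M$.*

*(b) In the standard scheme there are $c,C>0$, depending on the model parameters, such that*

$$cN^{-p\nu/d}\le R_{N,N}\le R_{N,m}\le R_{N,1}\le CN^{-p\nu/d},\qquad 1\le m\le N.$$

*Proof.* Suppose that $\psi$ belongs to the Cameron–Martin space of $\rho_j$ on $D$, and $0<c\le\|\psi\|_H^{-2}$. Then $\rho_j(u-v)-c\psi(u)\psi(v)$ is a covariance function. So on $D$ we may write

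$$Z_j=Z_j^\circ+\psi\xi_j,\qquad \xi_j\sim N(0,c\Sigma)\text{ independent of }Z_j^\circ. \tag{3.5}$$

(a) Condition on $s_0,s_1$, and consider the true explanation at a scale with $A_\ell\ge A_0$. There are at most $C\tau^{-d}$ balls of radius $\kappa\tau\ell/2$ in $D$ such that each ball in (G1) contains one of them. Since $\tau\ge\lambda_\ell^{-1/2}$, condition (2.1) bounds the probability that (G1) fails by

$$C\lambda_\ell^{d/2}\exp(-c\lambda_\ell^{d/2}).$$

Lemma 3.2 bounds the probability that (G2) fails by $CA_\ell^{-2L\gamma}$. Hence

$$\Pr(\ell\text{ is not good})\le C\lambda_\ell^{-\gamma}.$$

After enlarging $C$, this also holds when $A_\ell<A_0$.

Let $\Lambda$ be the resolution of the true explanation. If $\Lambda=\ell$, then $\ell/2$ is not good. Therefore

$$\Pr(\Lambda=\ell)\le C\lambda_\ell^{-\gamma},\qquad \Pr(\Lambda=\infty)\le CN^{-\gamma/d}.$$

Use (3.5) for $Z_1$ with $\psi=1$, which (3.2) permits. Adding a constant to $Z_1$ does not change $\Lambda$, so $\Lambda$ is a function of $Z_1^\circ$, $Z_2$, the sites and the labels. Given these, $W(s_i)=Z_1(s_i)-Z_2(s_i)$ has a density bounded by $C$.

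If $\Lambda=\ell$ and the rule errs, some explanation of resolution at most $\ell$ has the wrong label at $s_0$. By Lemma 3.6, $|W(s_i)|\le CA_\ell\ell^\nu$ for $i=0$ or $i=1$. Summing over dyadic scales, and using $A_\ell\le\lambda_\ell$, we get

$$\begin{aligned}\Pr(\widehat Y_0\ne Y_0)&\le CN^{-\gamma/d}+C\sum_{\lambda_\ell\ge1}(A_\ell\ell^\nu)^p\lambda_\ell^{-\gamma}\\&\le CN^{-p\nu/d}\Big(1+\sum_{\lambda_\ell\ge1}\lambda_\ell^{-1}\Big)\le CN^{-p\nu/d}.\end{aligned}$$

(b) Only the lower bound remains. Put $\epsilon=c_1N^{-1/d}$. Take $c_1\le1$ so small that, with probability at least $1/2$, no training site is within $\epsilon$ of $s_0$. Condition on such sites.

Let $\chi$ be smooth and supported in the unit ball, with $\chi(0)=1$. Put $\psi(u)=\epsilon^\nu\chi((u-s_0)/\epsilon)$. By (1.1),

$$\|\psi\|_H^2\le C\int|\widehat\psi(\omega)|^2(1+|\omega|)^{d+2\nu}\,d\omega\le C.$$

Apply (3.5) to both fields, with a fixed $c=c_2\le1/2$.

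Reveal $Z_1^\circ$ and $Z_2^\circ$ to the classifier. This cannot increase the Bayes error. Since $\psi$ vanishes at the training sites, the labelled sample then gives no further information about $Y_0,\xi_1,\xi_2$. It remains to classify one observation between the laws

$$N(Z_j^\circ(s_0),\,c_2\epsilon^{2\nu}\Sigma),\qquad j=1,2.$$

The error in this problem is bounded below by a positive constant whenever $|Z_1^\circ(s_0)-Z_2^\circ(s_0)|\le\epsilon^\nu$. This difference has law $N(\mu_1-\mu_2,\,2(1-c_2\epsilon^{2\nu})\Sigma)$, so the event has probability at least $c\epsilon^{p\nu}$. ∎

**Corollary 3.3.** *In the standard scheme with two classes, $d\ge2$ and $p\nu>d$, all labels can be recovered from one label with probability tending to one.*

Indeed, apply the rule to each unlabelled site. The expected number of errors is at most $CN^{1-p\nu/d}$.

The rate in Theorem 3.2 is proved only for two classes without a nugget effect. For more classes, or with a nugget effect, we have proved identifiability only. We make no claim that the rule can be computed efficiently.

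## 4. EXAMPLE

Consider the exponential and spherical models of [1], with zero nugget effect. The function $\exp(-\theta|s|)$ has spectral density proportional to $(\theta^2+|\omega|^2)^{-(d+1)/2}$. It satisfies (1.1) with $\nu=1/2$, and an invertible linear change of coordinates preserves this.

The spherical function of range $2\theta$ is the normalized self-convolution of the indicator of a ball in $R^3$. Its three-dimensional spectral density at radius $t$ is proportional to

$$\Psi(t)=t^{-6}(\sin\theta t-\theta t\cos\theta t)^2.$$

Its planar spectral density is therefore proportional to $\int_0^\infty\Psi(\sqrt{|\omega|^2+y^2})\,dy$. Since $\Psi(t)\le C(1+t)^{-4}$, this integral is at most $C(1+|\omega|)^{-3}$. It is also at least $\int_{|\omega|}^\infty\Psi(t)\,dt\ge c(1+|\omega|)^{-3}$.

Thus, in the plane, both models give

$$R_{N,m}\asymp N^{-p/4}\qquad\text{for all }1\le m\le N.$$

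On a transect, the roles of $N$ and $m$ are reversed.

**Theorem 4.1.** *Consider the standard scheme with $D=[0,1]$, $p=1$, $\pi_1=\pi_2=1/2$ and $\rho_1(s)=\rho_2(s)=e^{-\theta|s|}$, $\theta>0$. There are $c,C>0$, depending on $\mu_1,\mu_2,\Sigma,\theta$, such that*

$$cm^{-1/2}\le R_{N,m}\le Cm^{-1/2}\qquad\text{for all }N\ge m\ge1.$$

*Proof.* Put $W=Z_1-Z_2$.

*Upper bound.* Except with probability $2^{1-m}$, both classes have labelled sites. Let $u_j$ be the labelled site of class $j$ nearest to $s_0$. Choose the class for which $Z_j(u_j)$ is closer to $X_0$. An error implies

$$|W(s_0)|\le|Z_1(s_0)-Z_1(u_1)|+|Z_2(s_0)-Z_2(u_2)|.$$

The right side has expectation $O(m^{-1/2})$ and is unchanged by adding a constant to $Z_1$. Decomposition (3.5) with $\psi=1$ also holds on the line, and it gives the bound.

*Lower bound.* Put $t=1/(8m)$. With probability at least $1/2$, the interval $[s_0-t,s_0+t]$ lies in $D$ and contains no labelled site. Condition on such sites.

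Suppose first that $\mu_1=\mu_2$. Then $W$ is a centred Ornstein–Uhlenbeck process, independent of $Z_1+Z_2$. Let $T_1$ and $T_2$ be its first zeros after $s_0-t$ and after $s_0$, respectively.

Change the sign of $W$ on $[T_1,T_2]$, keep $Z_1+Z_2$, and switch the labels of the sites in $(T_1,T_2)$. This map is an involution and preserves every $X_i$. It also preserves the joint law. Indeed, reflection after either stopping time preserves the law of $W$, by symmetry and the strong Markov property, and the labels are independent and fair.

For a constant $C_1$, the event

$$E=\{T_1<s_0<T_2<s_0+t,\ \|W\|_D\le C_1\}$$

is invariant under the map. On $E$ the map preserves the data and changes $Y_0$. Hence every rule satisfies $\Pr(\text{error}\cap E)=\Pr(E)/2$.

With probability at least $c\sqrt t$, we have $W(s_0)\in(0,\sqrt t)$ and $W(s_0\pm t)\in(-\sqrt t,0)$. Given three such values, the conditional mean of $W$ is bounded in modulus by $\sqrt t$. The residual process is independent of them, and by Jensen's inequality its expected supremum norm is at most that of $W$. For large $C_1$, Markov's inequality therefore gives $\Pr(E)\ge c\sqrt t$.

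For $\mu=\mu_1-\mu_2\ne0$, the density of the law of $W$ on $D$ with respect to the centred law is

$$\exp\left\{\frac{\mu}{4\Sigma}\Big(W(0)+W(1)+\theta\int_0^1W\Big)-\frac{\mu^2(2+\theta)}{8\Sigma}\right\}.$$

It is bounded below on $E$, so the same lower bound holds with a smaller constant. ∎
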